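# Nearest Neighbor Distances in Time Series with Short or Long Memory: Limit Theorems and a Goodness of Fit Test

Claude

*Autonomous unpublished manuscript*

## Summary

The nearest neighbor goodness of fit test of Bickel and Breiman was designed for independent observations. We show that its distribution free null limit persists for a class of stationary series, including some whose ordinary empirical process diverges. No mixing condition is used. We assume that the ratio of the predictive density to the marginal density is square integrable, and that it consists of a short memory part and a finite dimensional part with fourth moments and memory parameter $d<1/4$.

A sum of bounded, almost everywhere continuous functions of nearest neighbor distances is then a linear statistic plus an asymptotically normal term whose limiting variance does not involve the serial dependence. For an almost everywhere continuous density, the Bickel–Breiman process with its linear term removed has the same limit as under independence. The removal is unnecessary under short memory, and for nondegenerate Gaussian linear processes with $d<1/4$ in every dimension. The conclusions can fail at $d=1/4$, or if square integrability is replaced by a lower moment.

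**Key Words:** Nearest neighbor distances, goodness of fit, long range dependence, invariance principle.

**A.M.S. Classification:** 60F05, 60F17, 62G10, 62M10.

## 1. Introduction and Background

A general goodness of fit test should have a null distribution that can be tabulated once. The classical tests lose this property when the data form a time series. Positive dependence is confounded with lack of fit (Gleser and Moore, 1983). For Gaussian series with long memory, the Kolmogorov–Smirnov test rejects a true simple hypothesis with probability tending to one (Dehling and Taqqu, 1989; Beran and Ghosh, 1991). This paper shows that nearest neighbor distances behave differently.

Let $X_1,\dots,X_n$ be points of $\mathbb R^m$ with common distribution $F$ and density $f$. Fix a norm $|\cdot|$. Write $S(x,r)$ for the ball with center $x$ and radius $r$, and $V(r)$ for its volume. For a point $z$ of a finite set, $R_i(z)$ is the distance to its $i$th nearest neighbor in the set.

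**The goodness of fit test:**

To test $f=g$, Bickel and Breiman (1983) use the empirical distribution function $\hat H$ of the variables $\exp[-ng(X_t)V(R_1(X_t))]$. Let $H_n$ be the expectation of $\hat H$ for an independent sample from $g$, and put

$$Z_n(y)=\sqrt n\,(\hat H(y)-H_n(y)),\qquad 0\le y\le1. \tag{1.1}$$

For independent samples with $f=g$, under mild conditions on $g$, they proved that $Z_n$ converges to a continuous centered Gaussian process $Z$. Its law depends only on the dimension and the norm.

**The invariance principle:**

Theorem 5.1 gives the same limit $Z$ for every series satisfying condition A below with $f=g$ almost everywhere continuous, after subtraction of a linear statistic determined by $g$. Under short memory, or under a symmetry condition, nothing need be subtracted.

For example, the original test of a specified normal marginal, with its original critical values, has the correct asymptotic level for Gaussian fractional ARIMA series with $d<1/4$, that is, with Hurst index below $3/4$. No autocovariance or memory parameter is estimated.

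**A central limit theorem:**

Fix $K\ge1$ and a bounded measurable function $h$. For a finite set $\mathcal R$ let

$$T(\mathcal R)=\sum_{z\in\mathcal R}h\big(z,n^{1/m}R_1(z),\dots,n^{1/m}R_K(z)\big), \tag{1.2}$$

with $T(\mathcal R)=0$ if $\mathcal R$ has at most $K$ points. Put $T_n=T(\{X_1,\dots,X_n\})$, and let $\mu_n$ be its mean for an independent sample from $f$. Let $\alpha_n(x)$ be the mean change in $T$ when $x$ is added to a Poisson process of intensity $nf$. Define

$$T_n^\circ=T_n-\mu_n-\sum_{t=1}^n\Big(\alpha_n(X_t)-\int\alpha_n\,dF\Big). \tag{1.3}$$

Theorem 4.1 states that, under conditions A and B, $T_n^\circ/\sqrt n$ has a normal limit depending only on $h$ and $f$. Thus the serial dependence acts through the linear term alone. Moreover $\alpha_n$ converges to

$$\alpha(x)=E\big[(K+1-f(x)V(R_K))\,h(x,R_1,\dots,R_K)\big], \tag{1.4}$$

where $R_1<R_2<\cdots$ are the distances from the origin to a homogeneous Poisson process of intensity $f(x)$. For the test, under the hypothesis, $\alpha$ is the constant $y(1+\log y)$.

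**A martingale expansion:**

We reveal the observations one at a time. Those not yet seen are replaced by a Poisson process whose intensity is the sum of their current predictive densities. Stone's cone lemma bounds the second derivative of the resulting expectation with respect to the intensity, for every $f$. The accumulated second order terms are $o_P(\sqrt n)$ when $d<1/4$.

**Earlier work:**

For independent samples, central limit theorems are now available for large classes of geometric statistics (Penrose and Yukich, 2001; Chatterjee, 2008; Lachièze-Rey, Schulte and Yukich, 2019). Błaszczyszyn, Yogeshwaran and Yukich (2019, 2026) treat point processes whose correlations decay rapidly in space. Dependence in time is a different problem, since it links distant parts of the sample space.

For time series, Young and Dunson (2019) bound the bias of the nearest neighbor entropy estimator, Krebs (2021) proves laws of large numbers for Betti numbers, and Gao, Hou and Lin (2026) study nearest neighbor radii. Källberg, Leonenko and Seleznjev (2014) prove normality of close pair counts under finite range dependence. The kernel based Bickel–Rosenblatt statistic keeps its null limit under suitable absolute regularity conditions (see Neumann and Paparoditis, 2000). These results all concern weak dependence. We know of no published central limit theorem for (1.2) under long memory.

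Several ideas are borrowed. Martingales built from the cost of adding one point are due to Kesten and Lee (1996) and Penrose and Yukich (2001). Our use of projections and predictive densities follows Hannan (1973), Ho and Hsing (1996) and Wu and Mielniczuk (2002). For $K=1$, the weight in (1.4) appears in Proposition 4.6 of Bickel and Breiman. The constancy of $\alpha$ is also the reason that their test has no power against $n^{-1/2}$ alternatives (Schilling, 1983). Alternatives at distance $n^{-1/4}$ were studied by Zhou and Jammalamadaka (1993).

The paper is arranged as follows.

- Section 2: martingale expansion and moment bounds
- Section 3: conditional second moments
- Section 4: central limit theorem
- Section 5: invariance principle and the test
- Appendix: examples, and sharpness of the assumptions

**Assumptions on the series:**

The sequence $(X_t)_{t\in\mathbb Z}$ is adapted to a filtration $(\mathcal F_t)$. These, and the sequences in A, are stationary under a common shift. Write $E_t=E(\cdot\mid\mathcal F_t)$ and $\mathcal P_t=E_t-E_{t-1}$. Put $\langle a,b\rangle=\int ab\,dF$ and $\|a\|^2=\langle a,a\rangle$.

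**A:** The conditional law of $X_t$ given $\mathcal F_{t-1}$ has density $(1+u_t)f$, where $u_t=w_t+\xi_t\cdot\psi$ and:

1. $\psi$ is a fixed finite vector of functions in $L^4(F)$ with mean zero.
2. The random function $w_t$ and the random vector $\xi_t$ are $\mathcal F_{t-1}$-measurable, with $E\|w_0\|^2<\infty$ and $E|\xi_0|^4<\infty$. Both $E_0w_k$ and $E_0\xi_k$ tend to zero in mean square.
3. $\sum_{k\ge1}(E\|\mathcal P_0w_k\|^2)^{1/2}<\infty$.
4. $(E|\mathcal P_0\xi_k|^4)^{1/4}=O(k^{d-1})$ for some $0<d<1/4$.

The series has *short memory* if we can take $\psi=0$. It is *symmetric* if $f$ is even and $\psi$ is odd about some point.

**B:** $h$ is bounded, and is continuous at almost every point for the product of $F$ and Lebesgue measure.

Condition A requires no smoothness, bounds or moments of $f$. The Appendix verifies it for Gaussian linear processes, for a class of Markov chains, and for functions of these that have a density.

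## 2. A Martingale Expansion and Some Moment Bounds

The main result of this section approximates $T_n^\circ$ by a martingale from which the long memory increments have disappeared. We assume A and $|h|\le1$. Constants $M$ may depend on $K$, the norm, the series and any fixed test function, but not on $n$, $t$ or $h$.

Let $D_xT(\mathcal R)=T(\mathcal R\cup\{x\})-T(\mathcal R)$. For $0\le\lambda\in L^2(F)$, let $\Pi_\lambda$ be a Poisson process with intensity measure $\lambda\,dF$. For a fixed finite set $\mathcal X$ define

$$\Phi(\mathcal X,\lambda)=ET(\mathcal X\cup\Pi_\lambda),\qquad \Phi'(\mathcal X,\lambda)(x)=ED_xT(\mathcal X\cup\Pi_\lambda),$$

and define $\Phi''(\mathcal X,\lambda)(x,y)$ in the same way from $D_xD_yT$. Termwise differentiation of the Poisson series shows that $\Phi'$ and $\Phi''$ are the kernels of the first two derivatives of $\Phi$ in $\lambda$. We also use the Mecke formula

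$$E\sum_{y\in\Pi_\lambda}G(y,\Pi_\lambda\setminus\{y\})=\int EG(y,\Pi_\lambda)\lambda(y)\,dF(y).$$

For both facts see Last and Penrose (2018, Chapters 4 and 19).

The remaining notation is

$$N=N_t=n-t+1,\qquad \mathcal X_t=\{X_1,\dots,X_t\},\qquad \lambda_t=E_t\sum_{s=t+1}^n(1+u_s),$$

$$a_t=\Phi'(\mathcal X_{t-1},\lambda_{t-1}),\qquad \alpha_n=\Phi'(\emptyset,n),\qquad b_t=a_t-\alpha_n,$$

$$\omega_t=\mathcal P_t\sum_{s=t+1}^nw_s,\qquad \gamma_t=\mathcal P_t\sum_{s=t+1}^n\xi_s,\qquad B_t=\{x:\lambda_{t-1}(x)<N/2\}.$$

Then $\lambda_n=0$ and

$$\lambda_t-\lambda_{t-1}=-(1+u_t)+\omega_t+\gamma_t\cdot\psi. \tag{2.1}$$

The stationary sequence $\bar w_t=1+u_t+\sum_{k\ge1}|\mathcal P_tw_{t+k}|$ dominates $1+u_t+|\omega_t|$, and $E\|\bar w_t\|^2<\infty$. For a bounded $\mathcal F_{t-1}$-measurable random function $c$, put

$$\zeta_t(c)=c(X_t)-\langle c,1+u_t\rangle+\langle c,\omega_t\rangle. \tag{2.2}$$

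This is a martingale difference. It vanishes when $c$ is constant, and $|\zeta_t(c)|\le2\|\bar w_t\|\sup|c|$.

**Theorem 2.3:** *Suppose A holds. If $\mathcal H_n$ is a set of $O(n)$ measurable functions bounded by one, then*

$$\max_{h\in\mathcal H_n}\Big|T_n^\circ-\sum_{t=1}^n\zeta_t(b_t)\Big|=o_P(\sqrt n).$$

The proof uses several lemmas and the following inequality. For $J$ martingale difference sequences $(\delta_{tj})$ with a common filtration,

$$E\max_{j\le J}\Big(\sum_t\delta_{tj}\Big)^2\le M\log(2J)\sum_tE\max_{j\le J}\delta_{tj}^2. \tag{2.4}$$

It follows by taking $p=2+\log J$ in the inequality $E|\sum\delta_t|_p^2\le(p-1)\sum E|\delta_t|_p^2$ for martingales in $\ell^p$ (see Pinelis, 1994).

**Lemma 2.5:** *The kernels $\Phi'$ and $\Phi''$ are bounded by $M$. For all $\mathcal X$, $\lambda$ and $x$,*

$$\int|\Phi''(\mathcal X,\lambda)(x,y)|\,\lambda(y)\,dF(y)\le M.$$

**Proof:** The set $\mathbb R^m\setminus\{0\}$ is covered by finitely many open cones such that $|v-w|<|w|$ whenever $v,w$ lie in one cone and $|v|\le|w|$. This is the lemma of Stone (1977). The proof for general norms in the appendix of Bickel and Breiman gives open cones if the unit sphere is covered by relatively open sets of diameter less than one.

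Break distance ties lexicographically. In $\mathcal R\cup\{x\}$, say that $z$ *uses* itself and its $K+1$ nearest neighbors. Each cone with vertex $x$ contains at most $K+1$ points that use $x$. Hence $|D_xT|\le M$, which bounds both kernels.

The summand belonging to $z$ cancels from $D_xD_yT(\mathcal R\setminus\{y\})$ unless $z$ uses both $x$ and $y$. Each $z$ uses at most $K+2$ points, so

$$\sum_{y\in\mathcal R}|D_xD_yT(\mathcal R\setminus\{y\})|\le M.$$

Apply the Mecke formula. ∎

**Lemma 2.6:** *Let $\lambda$ and $\lambda+\eta$ be nonnegative functions in $L^2(F)$, and let $N\ge1$. Put*

$$Q=\frac{\|\eta\|^2}{N}+\int_{\{\lambda<N/2\}}|\eta|\,dF,\qquad Q'=\sup\Big\{\langle|\eta|,\chi\rangle:\ 0\le\chi\le1,\ \int\chi\,dF\le\frac1N\Big\}.$$

*Then, for every $\mathcal X$,*

$$|\Phi(\mathcal X,\lambda+\eta)-\Phi(\mathcal X,\lambda)-\langle\Phi'(\mathcal X,\lambda),\eta\rangle|\le MQ,$$

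$$\sup_x|\Phi'(\mathcal X,\lambda+\eta)(x)-\Phi'(\mathcal X,\lambda)(x)|\le M(Q+Q').$$

**Proof:** Let $C=\{\lambda\ge N/2,\ |\eta|\le N/4\}$, so that $\int_{C^c}|\eta|\,dF\le4Q$. Since both derivatives are bounded, replacing $\eta$ by $\eta1_C$ changes either left side by at most $MQ$.

Along the segment from $\lambda$ to $\lambda+\eta1_C$, the intensity is at least $N/4$ on $C$. Lemma 2.5 therefore gives $\int_C|\Phi''(x,y)|\,dF(y)\le M/N$ for every $x$. Integration along the segment proves the second inequality. The first follows from Taylor's formula, the symmetry of $\Phi''$, and $2|\eta(x)\eta(y)|\le\eta(x)^2+\eta(y)^2$. ∎

**Lemma 2.7:** *We have*

$$E\Big\|\sum_1^Nw_s\Big\|^2\le MN,\qquad E\Big\|E_0\sum_1^Nw_s\Big\|^2=o(N),\qquad E\Big|\sum_1^N\xi_s\Big|^4\le MN^{2+4d},$$

$$E|\gamma_t|^4\le MN^{4d},\qquad EF(B_t)\le M/N.$$

**Proof:** Write $\sum_sw_s=\sum_k\sum_s\mathcal P_{s-k}w_s$. Each inner sum has $N$ orthogonal terms, of which $\min(k,N)$ survive the application of $E_0$. The first two statements follow from A(3) and dominated convergence.

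By A(4), the $L^4$ norm of $\mathcal P_j\sum_1^N\xi_s$ is at most $MN^d$ for $-N\le j<N$, and at most $MN|j|^{d-1}$ for $j<-N$. This gives the fourth statement. The squares of these norms sum to at most $MN^{1+2d}$, so Burkholder's inequality gives the third.

On $B_t$, either $|E_{t-1}\sum_t^nw_s|$ or $|\psi\cdot E_{t-1}\sum_t^n\xi_s|$ exceeds $N/4$. Markov's inequality for $P\times F$ gives $EF(B_t)\le M(N^{-1}+N^{4d-2})\le M/N$. ∎

We need the expansion with an additional intensity $0\le\phi\in L^2(F)$. Write $a_t^\phi=\Phi'(\mathcal X_{t-1},\lambda_{t-1}+\phi)$ and $\alpha_n^\phi=\Phi'(\emptyset,n+\phi)$.

**Proposition 2.8:** *There are random variables $\Delta_n$ with $E\Delta_n=o(\sqrt n)$ such that, for all $h$, $\phi$ and $0\le t\le n$,*

$$\Big|\Phi(\mathcal X_t,\lambda_t+\phi)-\Phi(\emptyset,n+\phi)-\langle\alpha_n^\phi,\lambda_0-n\rangle-\sum_{s=1}^t\big[\zeta_s(a_s^\phi)+\gamma_s\cdot\langle a_s^\phi,\psi\rangle\big]\Big|\le\Delta_n.$$

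**Proof:** For $t=0$, Lemma 2.6 bounds the error by $M\|\lambda_0-n\|^2/n$, whose mean is $O(n^{2d})$. For the step from $t-1$ to $t$, use the identity

$$\Phi(\mathcal X_t,\lambda_t+\phi)=\Phi(\mathcal X_{t-1},\lambda_t+\phi)+\Phi'(\mathcal X_{t-1},\lambda_t+\phi)(X_t).$$

Apply Lemma 2.6 at $\lambda_{t-1}+\phi$, with $\eta=\lambda_t-\lambda_{t-1}$. The leading part of the increment is $a_t^\phi(X_t)+\langle a_t^\phi,\eta\rangle$, which by (2.1) is the stated summand.

Put $p_t=N^{-1}+F(B_t)$. Since $\phi\ge0$ and $|\eta|\le\bar w_t+|\gamma_t\cdot\psi|$, the error in this step is at most $M$ times

$$\frac{\|\eta\|^2}{N}+N^{1/4}p_t+\|\bar w_t1(\bar w_t>N^{1/4})\|\,p_t^{1/2}+|\gamma_t|\,p_t^{3/4}.$$

This bound involves neither $h$ nor $\phi$. By Lemma 2.7 and Hölder's inequality, the four terms have means $O(N^{2d-1})$, $O(N^{-3/4})$, $o(N^{-1/2})$ and $O(N^{d-3/4})$. Each is $o(N^{-1/2})$. Sum over $N\le n$. ∎

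Applied to an independent sample, the proposition shows that $\mu_n=\Phi(\emptyset,n)+o(\sqrt n)$ uniformly in $h$. For a bounded nonrandom function $c$, summing (2.1) gives the exact identity

$$\sum_{t=1}^n(c(X_t)-\langle c,1\rangle)=\langle c,\lambda_0-n\rangle+\sum_{t=1}^n\big[\zeta_t(c)+\gamma_t\cdot\langle c,\psi\rangle\big]. \tag{2.9}$$

The increments $\gamma_t$ can be of order $N^d$, so we need a rate at which $\langle b_t,\psi\rangle$ tends to zero. Let $e_t=n^{1/4}N^{-1/2}+F(B_t)^{1/2}$. This is $\mathcal F_{t-1}$-measurable, and Lemma 2.7 gives

$$\sum_tE\,e_t^2|\gamma_t|^2\le M\sum_{N\le n}(n^{1/2}N^{-1}+N^{-1/2})N^{2d}\le Mn^{1/2+2d}. \tag{2.10}$$

**Lemma 2.11:** *For fixed $\phi\in L^2(F)$,*

$$\max_{h\in\mathcal H_n}\max_{t\le n}\frac{|\langle b_t,\phi\rangle|}{e_t}=O_P(\sqrt{\log n}).$$

**Proof:** We may assume $\phi\ge0$. For fixed $0\le\chi\in L^2(F)$, any $\theta>0$ and any $\lambda\ge\lambda_{s-1}$, Lemma 2.6 gives

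$$\Big|\frac{\Phi(\mathcal X_{s-1},\lambda+\theta\chi)-\Phi(\mathcal X_{s-1},\lambda)}{\theta}-\langle\Phi'(\mathcal X_{s-1},\lambda),\chi\rangle\Big|\le M\Big(\frac{\theta}{N_s}+F(B_s)^{1/2}\Big). \tag{2.12}$$

For the empty set and $\lambda\ge n$, the corresponding bound is $M\theta/n$.

Given $t$, choose $\theta=n^{1/4}N_t^{1/2}$. For $s\le t$, the right side of (2.12) is then at most $Me_s$. Apply (2.12) with $(\lambda,\chi)$ equal in turn to

$$(\lambda_{s-1},\ \phi+\chi),\qquad(\lambda_{s-1},\ \phi),\qquad(\lambda_{s-1}+\theta\phi,\ \chi).$$

The first difference quotient is the sum of the other two, so $|\langle a_s^{\theta\phi}-a_s,\chi\rangle|\le Me_s$. Let $\chi$ run through the positive and negative parts of the coordinates of $\psi$, and repeat the argument for the empty set. We obtain

$$|\langle a_s^{\theta\phi}-a_s,\psi\rangle|\le Me_s,\qquad|\langle\alpha_n^{\theta\phi}-\alpha_n,\psi\rangle|\le Mn^{-1/4}.$$

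Now consider

$$J_t=\big[\Phi(\mathcal X_{t-1},\lambda_{t-1}+\theta\phi)-\Phi(\mathcal X_{t-1},\lambda_{t-1})\big]-\big[\Phi(\emptyset,n+\theta\phi)-\Phi(\emptyset,n)\big].$$

Subtract the two expansions given by Proposition 2.8. Up to $2\Delta_n$, the variable $J_t$ is the sum of an initial term and a martingale. The initial term is bounded by

$$M\Big\|E_0\sum_1^nw_s\Big\|+Mn^{-1/4}\Big|E_0\sum_1^n\xi_s\Big|=O_P(\sqrt n).$$

The $s$th increment of the martingale is bounded by $M(\|\bar w_s\|+e_s|\gamma_s|)$, whatever $h$ and $t$ are. Apply (2.4), indexed by the pairs $(h,t)$, and (2.10). The result is $\max_{h,t}|J_t|=O_P(\sqrt{n\log n})$.

Finally, (2.12) gives $|J_t/\theta-\langle b_t,\phi\rangle|\le Me_t$, and $\theta e_t\ge\sqrt n$. ∎

**Proof of Theorem 2.3:** Take $t=n$ and $\phi=0$ in Proposition 2.8, and subtract (2.9) with $c=\alpha_n$. It remains to bound $\sum_t\gamma_t\cdot\langle b_t,\psi\rangle$.

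Replace $\langle b_t,\psi\rangle$ by zero whenever its norm exceeds $e_t\log n$. This preserves the martingale property. By Lemma 2.11, with probability tending to one it changes no term. By (2.4) and (2.10), the maximum over $h$ of the modified sum is $O_P(n^{1/4+d}\log^{3/2}n)=o_P(\sqrt n)$. ∎

## 3. Convergence of Conditional Second Moments

Fix $x$ with $f(x)>0$. For a locally finite set $\mathcal R$, let $\delta_x(\mathcal R)$ be the total change in the scores $h(x,R_1(z),\dots,R_K(z))$ when the origin is added, including the origin's own score. The first argument of $h$ is held at $x$.

For $0<\kappa<1$, let $\Pi$ and $\Pi'$ be independent homogeneous Poisson processes of intensities $\kappa f(x)$ and $(1-\kappa)f(x)$. Define

$$A_\kappa(x)=E[\delta_x(\Pi\cup\Pi')\mid\Pi],\qquad v_\kappa(x)=\operatorname{Var}A_\kappa(x).$$

**Theorem 3.1:** *Suppose A and B hold. Then $\alpha_n\to\alpha$ almost everywhere for $F$. If $t=\lceil\kappa n\rceil$ and $(\phi_n)$ is any tight sequence of random elements of $L^1(F)$, then*

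$$\langle b_t,\phi_n\rangle\to0,\qquad\langle b_t^2-v_\kappa,\phi_n\rangle\to0$$

*in probability.*

The functions $\phi_n$ may depend on the observations. The proof rests on two propositions.

**Proposition 3.2:** *$EA_\kappa(x)=\alpha(x)$.*

**Proof:** Let $\mathcal Q$ be Poisson with intensity $f(x)$, and let $h(\mathcal Q)$ denote the score of the origin in $\mathcal Q\cup\{0\}$. By the Mecke formula and translation invariance, the mean change in the other scores is

$$f(x)\int E\big[(h(\mathcal Q\cup\{v\})-h(\mathcal Q))\,1(|v|<R_K)\big]\,dv.$$

A second use of the Mecke formula shows that the first part equals $K\,Eh(\mathcal Q)$. The second part equals $E[f(x)V(R_K)h(\mathcal Q)]$. Adding the origin's score gives (1.4). ∎

**Proposition 3.3:** *Let $t=\lceil\kappa n\rceil$. Every subsequence has a further subsequence along which, for $F\times F$-almost every $(x,x')$, the pair $(a_t(x),a_t(x'))$ converges in law to independent variables distributed as $A_\kappa(x)$ and $A_\kappa(x')$.*

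**Proof:** Put

$$U_n=\Big|\sum_{s=1}^{t-1}u_s\Big|+\max_{1\le s\le n}|u_s|+|\lambda_{t-1}-N|.$$

By Lemma 2.7 and $\max_s|u_s|\le(\sum_su_s^2)^{1/2}$, we have $E\int U_n\,dF=o(n)$. Fubini's theorem gives

$$\int\Big[E\int_{S(x,\rho n^{-1/m})}U_n\,dF\Big]dx=\frac{V(\rho)}n\,E\int U_n\,dF\to0.$$

Along a further subsequence, the bracket tends to zero for almost every $x$ and every $\rho$. Take distinct such points $x,x'$ that are Lebesgue points of $f$ with positive density. Magnify space around each by the factor $n^{1/m}$.

On bounded sets, the sum of the conditional distributions of $X_1,\dots,X_{t-1}$ then converges to Lebesgue measure times $\kappa f(x)$, respectively $\kappa f(x')$. The convergence is in total variation, in probability, and the largest term of the sum tends to zero. These conditions imply convergence of the adapted points to a Poisson process (Freedman, 1974; Durrett and Resnick, 1978). Applied on the disjoint union of the two magnified spaces, this gives independent Poisson limits near $x$ and $x'$. In the same sense, the intensity of $\Pi_{\lambda_{t-1}}$ converges to $(1-\kappa)f(x)$, respectively $(1-\kappa)f(x')$.

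Suppose each cone of Lemma 2.5 contains $K+1$ points within distance $\rho$ of the origin. Adding the origin then affects only scores in $S(0,\rho)$, and these are determined by the points in $S(0,3\rho)$. For a homogeneous Poisson process, such a $\rho$ exists almost surely. By B, for almost every $x$ the arguments of the affected scores are almost surely continuity points of $h$.

Use the Skorokhod representation for the observed points, and couple the magnified $\Pi_{\lambda_{t-1}}$ with $\Pi'$ on bounded sets. The cost of adding $x$ then converges in probability to $\delta_x(\Pi\cup\Pi')$, and likewise at $x'$. These costs are bounded, so their expectations over the auxiliary Poisson points converge as well. ∎

**Proof of Theorem 3.1:** The same argument with no observed points and intensity $n$ gives $\alpha_n\to\alpha$ almost everywhere, without passing to a subsequence.

Let $c_n$ be either $b_t$ or $b_t^2-v_\kappa$. Along the subsequences of Proposition 3.3, $Ec_n(x)c_n(x')\to0$ almost everywhere. Since $|c_n|\le M$, it follows that $E\langle c_n,\phi\rangle^2\to0$ for every fixed $\phi\in L^1(F)$. The initial subsequence was arbitrary, so this holds along the full sequence.

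A compact subset of $L^1(F)$ has a finite $\varepsilon$-net. Thus $\langle c_n,\phi\rangle\to0$ in probability uniformly on compact sets, and tightness finishes the proof. ∎

## 4. A Central Limit Theorem

**Theorem 4.1:** *Under A and B, $T_n^\circ/\sqrt n$ converges in law to $N(0,\tau^2)$, where*

$$\tau^2=\int_0^1\int v_\kappa\,dF\,d\kappa.$$

**Proof:** Write $\zeta_t(b_t)=\zeta_t'+\langle b_t,\omega_t\rangle$, with $\zeta_t'=b_t(X_t)-E_{t-1}b_t(X_t)$.

For $t=\lceil\kappa n\rceil$, the functions $\omega_t$ converge in law in $L^2(F)$, by A(3). Theorem 3.1 and the bound $|\langle b_t,\omega_t\rangle|\le M\|\bar w_t\|$ give $E\langle b_t,\omega_t\rangle^2\to0$. Integrating over $\kappa$ and using orthogonality, we obtain $\sum_t\langle b_t,\omega_t\rangle=o_P(\sqrt n)$.

The differences $\zeta_t'$ are bounded, and

$$E_{t-1}\zeta_t'^2=\langle b_t^2,1+u_t\rangle-\langle b_t,1+u_t\rangle^2.$$

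The law of $1+u_t$ is fixed. Theorem 3.1 therefore gives

$$\frac1n\sum_tE_{t-1}\zeta_t'^2=\tau^2+\int_0^1\langle v_\kappa,u_{\lceil\kappa n\rceil}\rangle\,d\kappa+o_P(1).$$

The integrand has mean zero and bounded variance. Its values at distinct $\kappa$ are asymptotically uncorrelated, because $E\|E_0u_k\|^2\to0$. Hence the integral tends to zero in mean square. Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and Theorem 2.3. ∎

The next result contains the central limit theorem of Bickel and Breiman as the case $u_t=0$.

**Corollary 4.2:** *If in addition the series has short memory and the shift is ergodic, then $(T_n-\mu_n)/\sqrt n$ has a centered normal limit with variance*

$$\tau^2+\lim_n\frac1n\operatorname{Var}\sum_{t=1}^n\alpha(X_t).$$

**Proof:** The variables

$$\pi_t=\alpha(X_t)-\langle\alpha,1+u_t\rangle+\sum_{k\ge1}\langle\alpha,\mathcal P_tw_{t+k}\rangle$$

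are stationary, square integrable martingale differences. By (2.9) and Lemma 2.7, the centered sums of $\alpha_n(X_t)$ and of $\alpha(X_t)$ both differ from $\sum\pi_t$ by $o(\sqrt n)$ in $L^2$.

Also $E_{t-1}\zeta_t'\pi_t=\langle b_t,\phi_t\rangle$, where $\phi_t(x)=(1+u_t(x))E[\pi_t\mid\mathcal F_{t-1},X_t=x]$ is a stationary integrable sequence in $L^1(F)$. By Theorem 3.1, the average of these conditional covariances tends to zero. Apply the ergodic theorem to $E_{t-1}\pi_t^2$ and the martingale central limit theorem to $\zeta_t'+\pi_t$. ∎

## 5. The Process $\hat H(y)$ and Goodness of Fit

Take $K=1$ and $h_y(x,r)=1(e^{-g(x)V(r)}\le y)$. Let $\alpha_{n,y}$ be the corresponding function $\alpha_n$, computed under $g$. Define

$$Z_n^\circ(y)=Z_n(y)-\frac1{\sqrt n}\sum_{t=1}^n\Big(\alpha_{n,y}(X_t)-\int\alpha_{n,y}\,g\,dx\Big).$$

This process is determined by the data and $g$.

**Theorem 5.1:** *Suppose A holds, $f=g$, and $f$ is continuous at $F$-almost every point. Then $Z_n^\circ$ converges weakly in $D[0,1]$ to the Bickel–Breiman process $Z$, and*

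$$\sup_y\Big|Z_n(y)-Z_n^\circ(y)-\langle\alpha_{n,y},\psi\rangle\cdot\frac1{\sqrt n}\sum_{t=1}^n\xi_t\Big|\to0 \tag{5.2}$$

*in probability. If the series has short memory or is symmetric, $Z_n$ itself converges weakly to $Z$.*

We give the statistical consequence first.

**Corollary 5.3:** *Let $g$ be a density that is continuous at almost every point of $\{g>0\}$. Reject $f=g$ when $\int_0^1(Z_n^\circ)^2dy$ exceeds the upper $\varepsilon$-quantile of $\int_0^1Z^2dy$. For every series satisfying A, the rejection probability tends to $\varepsilon$ if $f=g$. It tends to one if $f\ne g$ and $f$ vanishes where $g$ does.*

*The same holds for the supremum statistic. It also holds with $Z_n$ in place of $Z_n^\circ$, provided that under the hypothesis the series has short memory or is symmetric.*

**Proof:** The level follows from Theorem 5.1, since both functionals of the nonzero Gaussian process $Z$ have continuous distributions.

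Under the alternative, Proposition 2.8 and Lemma 2.7 give $T_n=\Phi(\emptyset,n)+o_P(n)$. By Lebesgue differentiation, for $0<y<1$,

$$\hat H(y)\to\int y^{f/g}\,dF\quad\text{in probability},\qquad H_n(y)\to y.$$

As Bickel and Breiman observed, uniqueness of Laplace transforms shows that these continuous limits coincide only if $f=g$. The functions $\alpha_{n,y}$ converge boundedly to a constant almost everywhere on $\{g>0\}$. Hence the correction in $Z_n^\circ(y)$ is $o_P(\sqrt n)$, and all the statistics diverge. ∎

The main work in Theorem 5.1 is tightness. Assume its hypotheses from now on. For an interval $I=(y',y]$, a subscript $I$ refers to the score $h_y-h_{y'}$.

Let $\Phi^I$ be the functional $\Phi$ for $K=2$ and the score $\frac12\sum_{i=1}^21(e^{-f(x)V(r_i)}\in I)$. Put $\nu_n(I)=\Phi^I(\emptyset,n)/n$. The measure $\nu_n$ has no atoms and has mass at most one. By Lebesgue differentiation it converges weakly to the average of the laws of $U$ and $UU'$, where $U,U'$ are independent uniform variables.

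Choose $J$ with $n\le2^J<2n$. For $j\le J$, take nested partitions $\mathcal I_j$ of $(0,1]$ into $2^j$ intervals of equal $\nu_n$-measure. For fixed $j$, their lengths stay bounded away from zero as $n\to\infty$.

**Lemma 5.4:** *With probability tending to one, for all $t\le n$, $j\le J$ and $I\in\mathcal I_j$,*

$$\|a_{t,I}\|^2+\|\alpha_{n,I}\|^2\le M(n/N)^{1/2}2^{-j/8}. \tag{5.5}$$

*Also, $\alpha_I^*=\sup_{I'\subset I}|\alpha_{n,I'}|$ satisfies $\int\alpha_I^*\,dF\le M2^{-j}$.*

**Proof:** Deleting a point removes its own score. For each point having it as nearest neighbor, the deletion also replaces $R_1$ by $R_2$. Summing over the deleted point and using the Mecke formula gives

$$\int\sup_{I'\subset I}|\Phi'_{I'}(\mathcal X,\lambda)|\,\lambda\,dF\le4\Phi^I(\mathcal X,\lambda)+4.$$

The final constant covers sets of at most two points. Taking $(\mathcal X,\lambda)=(\emptyset,n)$ proves the assertions about $\alpha_{n,I}$ and $\alpha_I^*$.

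Proposition 2.8, Lemma 2.7 and (2.4) give

$$\max_{t,I}|\Phi^I(\mathcal X_{t-1},\lambda_{t-1})-n\nu_n(I)|=O_P(n^{1/2+d}\sqrt{\log n})=o_P(n^{3/4}).$$

Next, write $\lambda_{t-1}-N=E_{t-1}\sum_1^nu_s-\sum_1^{t-1}u_s$. By Doob's inequality, the largest norm of the first term is $O_P(n^{1/2+d})$. Splitting the second into dyadic blocks gives

$$\Big(E\max_t\Big\|\sum_1^{t-1}u_s\Big\|^2\Big)^{1/2}\le M\sum_{l\le J}\big(2^{J-l}2^{l(1+2d)}\big)^{1/2}\le Mn^{1/2+d}.$$

Thus, with probability tending to one, $F(B_t)\le n^{3/4}/N$ for every $t$. Since $\lambda_{t-1}\ge N/2$ outside $B_t$, these bounds yield

$$\int|a_{t,I}|\,dF\le M\frac nN(2^{-j}+n^{-1/4})\le M\frac nN2^{-j/4}.$$

Now use $|a_{t,I}|\le M$ and $\min(1,x)\le\sqrt x$. ∎

**Lemma 5.6:** *Let $c_{t,I}$ be either $a_{t,I}$ or $\alpha_{n,I}$. For every $\varepsilon>0$,*

$$\lim_{j_0\to\infty}\limsup_nP\Big[\sum_{j=j_0}^J\max_{I\in\mathcal I_j}\Big|\sum_t\zeta_t(c_{t,I})\Big|>\varepsilon\sqrt n\Big]=0.$$

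**Proof:** Replace $c_{t,I}$ by zero when it violates the bound in (5.5). The replacement is $\mathcal F_{t-1}$-measurable, and with probability tending to one it changes nothing. By (2.4),

$$E\max_{I\in\mathcal I_j}\Big(\sum_t\langle c_{t,I},\omega_t\rangle\Big)^2\le Mnj2^{-j/8}.$$

The square roots of these bounds, divided by $\sqrt n$, are summable in $j$.

The remaining martingale has bounded increments $c_{t,I}(X_t)-E_{t-1}c_{t,I}(X_t)$. Its predictable variation is at most

$$\sum_t\langle c_{t,I}^2,1+u_t\rangle\le M2^{-j/16}\Lambda_n,\qquad\Lambda_n=\sum_t(n/N)^{1/4}\|\bar w_t\|,$$

and $E\Lambda_n\le Mn$. For a martingale with increments bounded by $b$, the probability that its absolute value reaches $x$ while its predictable variation is at most $v$ is at most $2\exp[-x^2/(2v+2bx)]$ (Freedman, 1975).

Fix $L\ge1$. The probability that $\Lambda_n\le Ln$ and some martingale of level $j$ exceeds $\sqrt n/j^2$ in absolute value is therefore at most

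$$2^{j+1}\exp\big[-2^{j/16}/(MLj^4)\big].$$

This is summable in $j$. Let $j_0\to\infty$, and then $L\to\infty$. ∎

**Proof of Theorem 5.1:** Let $L_n(y)$ be the expression inside the absolute value in (5.2). Since $\sum_1^n\xi_t=E_0\sum_1^n\xi_t+\sum_1^n\gamma_t$, identity (2.9) gives

$$\sqrt n\,L_n(y)=\sum_t\zeta_t(\alpha_{n,y})+\Big\langle\alpha_{n,y},E_0\sum_1^nw_t\Big\rangle. \tag{5.7}$$

By Lemma 2.7, the last term is $o_P(\sqrt n)$ uniformly in $y$. By Theorem 2.3, uniformly over the endpoints of $\mathcal I_J$,

$$\sqrt n\,Z_n^\circ(y)=\sum_t\zeta_t(a_{t,y})-\sum_t\zeta_t(\alpha_{n,y})+o_P(\sqrt n).$$

Restrict $Z_n^\circ$ and $L_n$ to these endpoints. Lemma 5.6 and dyadic chaining show that their largest oscillation over an interval of $\mathcal I_{j_0}$ tends to zero in probability, as $n\to\infty$ and then $j_0\to\infty$.

We next control the processes between endpoints. For $I\in\mathcal I_J$, Lemma 5.4 gives $\int\alpha_I^*\,dF\le M/n$ and $\|\alpha_I^*\|\le Mn^{-1/2}$. Uniformly in $I$,

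$$\sum_tE_{t-1}\alpha_I^*(X_t)\le M+Mn^{-1/2}\Big\|\sum_tu_t\Big\|=o_P(n^{1/4}).$$

Freedman's inequality then gives $\max_I\sum_t\alpha_I^*(X_t)=O_P(n^{1/4})$. Also $\max_I\|\alpha_I^*\|\,|\sum_t\xi_t|=o_P(n^{1/4})$. Hence both $L_n$ and $Z_n-Z_n^\circ$ have oscillation $o_P(1)$, uniformly over these intervals.

It follows that the increments of $Z_n$ across these intervals are uniformly $o_P(1)$. The increments of $\sqrt nH_n$ are uniformly $o(1)$, because $\mu_n=\Phi(\emptyset,n)+o(\sqrt n)$ and $\nu_n(I)\le1/n$. Since $\hat H$ and $H_n$ are monotone, the oscillations of $Z_n$ within the intervals are also $o_P(1)$. Thus $Z_n^\circ$ and $L_n$ are asymptotically uniformly equicontinuous in probability. Both vanish at zero.

Each $h_y$ satisfies B. For $0<y\le1$, formula (1.4) gives

$$\alpha(x)=\int_{-\log y}^\infty(2-v)e^{-v}\,dv=y(1+\log y).$$

For nonrandom $c$ we have $E\zeta_t(c)^2\le M\|c\|^2$, and $\zeta_t$ vanishes on constants. So (5.7) shows that $L_n(y)\to0$ in probability for each $y$. Equicontinuity now proves (5.2).

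Theorem 4.1, applied to linear combinations of the $h_y$, gives the finite dimensional limits of $Z_n^\circ$. They do not depend on the serial dependence. They do not depend on $f$ either, as is seen by rescaling the Poisson processes of Section 3 to total intensity one. Taking an independent uniform sample on a cube identifies the limit as $Z$.

Finally, $\langle\alpha_{n,y},\psi\rangle=0$ under short memory. It also vanishes in the symmetric case: reflection in a point preserves every norm distance, so $\alpha_{n,y}$ is even. ∎

**Notes:** 1) The hypothesis tested is simple. As for independent samples, the centering $H_n(y)$ cannot in general be replaced by $y$.

2) Without short memory or symmetry, the linear term in (5.2) is not claimed to be negligible. The process $Z_n^\circ$ covers that case and requires no knowledge of $\psi$.

3) Overlapping vectors of lagged values have singular predictive distributions and are not covered by A.

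## Appendix

We first verify A for standard models. We then show that its memory exponent and its square integrability requirement cannot be relaxed.

**Lemma A1:** *Let $X_t=x_0+\sum_{k\ge0}G_k\varepsilon_{t-k}$, where the $\varepsilon_t$ are independent standard normal vectors in $\mathbb R^m$. Suppose $G_0$ is invertible and $G_k=O(k^{d-1})$ for some $0<d<1/4$. Then A holds and the series is symmetric.*

**Proof:** Both properties are preserved by invertible affine maps, so assume $F=N(0,I)$. Use the filtration of the innovations. Take $\psi(x)=x$ and $\xi_t=E_{t-1}X_t$. Then $\xi_t\cdot\psi$ is the orthogonal projection of $u_t$ on the linear functions. Also $\mathcal P_0\xi_k=G_k\varepsilon_0$, which gives A(4).

Let $C_k=\sum_{j\ge k}G_jG_j^{\mathsf T}$, so that $C_k\le C_1<I$ for $k\ge1$. The eigenvalues of $C_k$ are the squared canonical correlations between $X_k$ and $\mathcal F_0$. For a normal pair with correlation $\rho$, the ratio of the joint density to the product density has second moment $(1-\rho^2)^{-1}$ under the product law. Consequently

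$$E\|E_0w_k\|^2=q(C_k),\qquad q(C)=\det(I-C)^{-1}-1-\operatorname{tr}C.$$

Since $C_k\to0$, this gives A(2). The function $q$ is smooth on $\{0\le C\le C_1\}$, and its gradient vanishes at zero. Hence

$$E\|\mathcal P_0w_k\|^2=q(C_k)-q(C_{k+1})=O(k^{2d-1}\,k^{2d-2}).$$

The square roots are $O(k^{2d-3/2})$, which is summable. ∎

**Lemma A2:** *(a) Suppose a stationary Markov chain has transition density $\ell(x,y)f(y)$ with $\ell\in L^2(F\times F)$, and its transition operator has spectral radius less than one on the mean zero functions in $L^2(F)$. Then A holds with short memory.*

*(b) If $(X_t)$ satisfies A and a measurable image $G(X_t)$ has a density, then $(G(X_t))$ satisfies A.*

**Proof:** In (a), $(E\|E_0u_k\|^2)^{1/2}$ is the Hilbert–Schmidt norm of the $k$th power of the centered transition operator. It decreases geometrically, and it bounds $(E\|\mathcal P_0u_k\|^2)^{1/2}$.

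In (b), replace $u_t$, $w_t$ and $\psi$ by their conditional expectations given $G$ under $F$. This operation contracts $L^2(F)$ and $L^4(F)$, and commutes with $E_t$. ∎

In the two examples, $F$ is uniform on $[0,1]$ and $y=1/e$. Thus $T_n$ counts the points with $R_1\ge1/(2n)$, and $\mu_n=n/e+O(1)$. We show that $Z_n(1/e)$ is bounded in $L^2$ while its mean stays away from zero, which excludes a centered normal limit. In both examples $Z_n(1/e)-Z_n^\circ(1/e)$ has mean zero and bounded variance, so the same conclusion holds for $Z_n^\circ$.

**Example A3:** *Theorems 4.1 and 5.1 can fail for a symmetric series satisfying A with $d=1/4$.*

Let $Y_t=\sum_{k\ge1}k^{-3/4}\varepsilon_{t-k}$, with independent standard normal $\varepsilon_t$. Put $\xi_t=\sin Y_t$ and $\psi(x)=\sin2\pi x$. Given the $\varepsilon_t$, draw the $X_t$ independently with densities $1+\xi_t\psi$. For the filtration of $(\varepsilon_t,X_t)$, we have $w_t=0$ and $|\mathcal P_0\xi_k|\le k^{-3/4}(|\varepsilon_0|+1)$.

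Let $\bar\xi=n^{-1}\sum_1^n\xi_t$. The conditional densities are uniformly Lipschitz, so

$$E(T_n\mid\varepsilon)=n\int_0^1(1+\bar\xi\psi)\,e^{-1-\bar\xi\psi}\,dx+O(1).$$

On $[0,2]$, the function $e^{-1}-ve^{-v}$ lies between two positive multiples of $(v-1)^2$. Up to $O(1)$, therefore, $\mu_n-E(T_n\mid\varepsilon)$ lies between two positive multiples of $n\bar\xi^2$.

For some $c>0$,

$$E\xi_0\xi_k=e^{-EY_0^2}\sinh(EY_0Y_k)\ge c(1+k)^{-1/2}.$$

Thus $nE\bar\xi^2\ge c\sqrt n$, and $\limsup EZ_n(1/e)<0$. The fourth moment calculation of Lemma 2.7 remains valid at $d=1/4$ and gives $E\bar\xi^4\le M/n$. The Efron–Stein inequality gives $\operatorname{Var}(T_n\mid\varepsilon)\le Mn$. Hence $Z_n(1/e)$ is bounded in $L^2$.

**Example A4:** *Theorems 4.1 and 5.1 can fail for a one-dependent series with $E\int|u_t|^p\,dF<\infty$ for every $p<2$.*

Take independent uniform variables $U_t,U_t'$ and independent fair bits $\beta_t$, with the filtration they generate. If $(\beta_{t-1},\beta_t)=(0,1)$, put $X_t=U_{t-1}+U_t'^2$ modulo one. Otherwise put $X_t=U_t$. The predictive density has at most an inverse square root singularity.

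Measure distance on the circle, which changes $T_n$ by at most two. Given the bits, the sample consists of independent rotation invariant singletons and pairs. Let $k$ be the number of pairs, so that $Ek=(n-1)/4$.

A pair meets a given arc of length $1/n$ with probability $2/n-\frac23n^{-3/2}+O(n^{-2})$. Its two members are within $1/(2n)$ of each other with probability $(2n)^{-1/2}+O(1/n)$. Therefore

$$\begin{aligned}E(T_n\mid\beta)&=\big(n-2k(2n)^{-1/2}\big)\exp\big(-1+\tfrac23kn^{-3/2}\big)+O(1)\\&=e^{-1}\big(n-(\sqrt2-\tfrac23)kn^{-1/2}\big)+O(1).\end{aligned}$$

The conditional variance is again $O(n)$. So $Z_n(1/e)$ is bounded in $L^2$, and its mean tends to $-(\sqrt2-\frac23)/(4e)\ne0$.

## References

Beran, J. and Ghosh, S. (1991). Slowly decaying correlations, testing normality, nuisance parameters. *J. Amer. Statist. Assoc.* 86, 785–791.

Bickel, P. J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* 11, 185–214. Numbering here follows Technical Report 4, Department of Statistics, Berkeley, 1982.

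Błaszczyszyn, B., Yogeshwaran, D. and Yukich, J. E. (2019). Limit theory for geometric statistics of point processes having fast decay of correlations. *Ann. Probab.* 47, 835–895.

Błaszczyszyn, B., Yogeshwaran, D. and Yukich, J. E. (2026). Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17, 1767–1783.

Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* 6, 829–846.

Freedman, D. (1974). The Poisson approximation for dependent events. *Ann. Probab.* 2, 256–269.

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

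Gleser, L. J. and Moore, D. S. (1983). The effect of dependence on chi-squared and empiric distribution tests of fit. *Ann. Statist.* 11, 1100–1108.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* 26, 157–170.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.* 24, 992–1024.

Källberg, D., Leonenko, N. and Seleznjev, O. (2014). Statistical estimation of quadratic Rényi entropy for a stationary m-dependent sequence. *J. Nonparametr. Stat.* 26, 385–411.

Kesten, H. and Lee, S. (1996). The central limit theorem for weighted minimal spanning trees on random points. *Ann. Appl. Probab.* 6, 495–527.

Krebs, J. (2021). On limit theorems for persistent Betti numbers from dependent data. *Stochastic Process. Appl.* 139, 139–174.

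Lachièze-Rey, R., Schulte, M. and Yukich, J. E. (2019). Normal approximation for stabilizing functionals. *Ann. Appl. Probab.* 29, 931–993.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Neumann, M. H. and Paparoditis, E. (2000). On bootstrapping $L_2$-type statistics in density testing. *Statist. Probab. Lett.* 50, 137–147.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.* 11, 1005–1041.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Schilling, M. F. (1983). Goodness of fit testing in $\mathbb R^m$ based on the weighted empirical distribution of certain nearest neighbor statistics. *Ann. Statist.* 11, 1–12.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.

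Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* 30, 1441–1459.

Young, A. L. and Dunson, D. B. (2019). Consistent entropy estimation for stationary time series. arXiv:1904.05850.

Zhou, S. and Jammalamadaka, S. R. (1993). Goodness of fit in multidimensions based on nearest neighbour distances. *J. Nonparametr. Stat.* 2, 271–284.
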